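# Limits of Region-Based Robustness Certificates for ReLU Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network is affine on a polyhedron around each input, and the simplex certificate of Singla and Feizi fits a ball inside this polyhedron. Two ways to enlarge the certificate have been proposed: training the network for it, and exploring neighboring polyhedra. We determine how far the two can go together. We construct two classes in $[0,1]^D$, at distance at least $\Delta$, on which every ReLU network needs $\exp(\Omega(D\varepsilon/\Delta))$ regions per input to certify radius $\varepsilon$ with accuracy bounded away from one half. Depth, width and weights are unrestricted, and one distribution works for all $\ell_p$ norms. Thus $k$ regions certify a radius of at most $O(\Delta\log k/D)$. Conversely, in $\ell_2$ and $\ell_\infty$, every $\Delta$-separated distribution has a network that attains this radius up to a factor $O(\log\log k)$.

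## 1 Introduction

Small perturbations of an input can change the prediction of an accurate neural network (Szegedy et al., 2014). A failed attack does not rule out such perturbations. For that one needs a *certificate*, a proven lower bound on the distance to the closest adversarial example.

Singla and Feizi (2019) derive two certificates from the piecewise linear structure of ReLU networks. The *simplex certificate* is the radius of a ball on which neither the activation pattern nor the prediction changes. The *decision boundary certificate* is the distance to the closest decision hyperplane over all activation patterns. They suggest three improvements: training with the simplex certificate as a regularizer, using neighboring polyhedra, and extending the decision boundary certificate to deep networks.

A single network with a poor certificate says little about these proposals, since training may find a different network. We therefore fix only the data and allow any network. Suppose that the classes lie at distance $\Delta$ in $\mathbb R^D$, so that any radius below $\Delta/2$ is achievable. What radius can be certified by inspecting $k$ activation regions per input?

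- **The Lower Bound.** On some binary distribution, no network can certify 51% of the inputs beyond radius $O(\Delta\log(2k)/D)$. Polynomially many regions therefore lose a factor $\Omega(D/\log D)$, and a radius proportional to $\Delta$ needs $2^{\Omega(D)}$ regions. The bound for $k=1$ also covers the decision boundary certificate at every depth (Section 4.1).

- **An Explicit Task.** For networks that make no errors, the same exponent arises on a task that $2D$ hidden neurons solve robustly. On this task the exponent is tight (Section 4.2).

- **The Upper Bound.** Every $\Delta$-separated distribution has a network that certifies 99% of the inputs at radius $\Omega(\Delta\log k/(D\log\log k))$. For general convex partitions the factor $\log\log k$ disappears (Section 4.3).

The difficulty in the lower bound is that a network may use very large regions and hide their boundaries in the empty space between the classes. We prevent this with a mixture of exponentially many Gaussians that have the same center, different covariances and random labels. A convex set that is heavy for one component must also be heavy for the standard Gaussian. Regions are disjoint, so only a few can be heavy, and these are too few to fit the labels. All other regions are light, and a ball around a typical point of a light region meets exponentially many of them.

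Proofs are in the Appendix.

## 2 Background and related work

### 2.1 Region-Based Certificates

Croce et al. (2019) also give the single-region certificate, together with a regularizer that maximizes it. Lee et al. (2019) and Xiao et al. (2019) train for large regions or stable neurons. The basic version of GeoCert (Jordan et al., 2019) and the method of Fromherz et al. (2021) certify a ball by visiting every region that meets it. Our lower bound applies to the running time of these two methods, however the network was trained.

### 2.2 Limits of Certification

Exact verification is hard on worst-case networks (Katz et al., 2017), but this does not exclude an easy network for each task. Statements about all networks are known for convex relaxations. They include universality theorems (Baader et al., 2020; Mao et al., 2026) and impossibility theorems (Baader et al., 2024).

For regions, the closest result is that of Khoury and Hadfield-Menell (2018). They prove an exponential lower bound on the *total* number of linear regions needed to separate concentric spheres robustly. A verifier pays only for the regions near its input, and a total count does not bound those. Hanin and Rolnick (2019a,b) bound the density of regions from above for random networks. We know of no published exponential lower bound on the local count that holds for all networks solving a task.

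### 2.3 Partitions and Gaussian Measures

Filtser (2020) and Vander Woude et al. (2023) use the Brunn–Minkowski inequality to show that, in any partition of $\mathbb R^D$ into small cells, some ball meets exponentially many cells. Our Lemma 2 adapts their argument. Their theorems do not apply to classifiers directly: the cells need not be small, and the crowded ball need not be near the data.

Our Lemma 1 is a relative of Anderson's inequality (1955) for symmetric convex sets. That inequality has been extended to centered convex sets (Milman et al., 2026) and to probabilities above the median (Fogarty, 2026). We need arbitrary convex sets of exponentially small measure, and we accept the loss of a power.

The upper bound borrows four ideas:

- truncated exponential thresholds (Bartal, 1996);
- cutting off caps to shrink an enclosing ball (Andoni and Razenshteyn, 2015);
- products of lower-dimensional partitions (Vander Woude et al., 2023);
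- counting faces by integrating over random biases (Hanin and Rolnick, 2019a,b).

## 3 Convex Structures of ReLU Networks

### 3.1 Notation

We write $B_p(x,\varepsilon)$ for the closed $\ell_p$ ball. A ReLU network $f:\mathbb R^D\to\mathbb R^K$ *assigns* class $y$ to $x$ if $f_y(x)>f_j(x)$ for all $j\ne y$. The activation pattern $\theta$ of an input records which hidden neurons have a nonnegative pre-activation. The inputs with pattern $\theta$ form the activation region $S(\theta)$. This set is convex, and on it $f$ equals an affine map $d_\theta$ (Singla and Feizi, 2019, Corollary 1).

**Definition 1 (Separation).** A distribution of labeled points is *$\Delta$-separated in $\ell_p$* if its support is compact and the supports of different classes are at $\ell_p$ distance at least $\Delta$.

**Definition 2 (Region certificate).** A network is *$(\varepsilon,k)$-certified* at $(x,y)$ in $\ell_p$ if it assigns $y$ to every point of $B_p(x,\varepsilon)$, and this ball meets at most $k$ activation regions.

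If the simplex certificate of a correctly classified point exceeds $\varepsilon$, then the network is $(\varepsilon,1)$-certified there in $\ell_2$.

For two classes, let $g_\theta$ be the difference of the two coordinates of $d_\theta$. At any depth, the decision boundary certificate is
$$\min_\theta\ |g_\theta(x)|\,/\,\|\nabla g_\theta\|_2 ,$$
where $\theta$ ranges over all patterns, realized or not. The relaxation that Singla and Feizi compute for two layers is at most this quantity.

### 3.2 Cell Systems

The lower bound uses only that regions are convex and disjoint.

**Definition 3 (Cell system).** A *cell system* is a finite family of pairwise disjoint convex sets, each carrying a label. It is *$(\varepsilon,k)$-good* at $(x,y)$ in $\ell_p$ if $x$ lies in a cell labeled $y$ and $B_p(x,\varepsilon)$ meets at most $k$ cells.

Splitting each activation region according to the assigned class gives a cell system. This system is $(\varepsilon,k)$-good wherever the network is $(\varepsilon,k)$-certified.

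## 4 Limits of Region-Based Certificates

Throughout, $\alpha=10^{-5}$. We have not optimized constants, and the lower bounds are asymptotic in $D$.

### 4.1 The Lower Bound

**Theorem 1.** *For every sufficiently large $D$ there is a distribution on $[0,1]^D\times\{\pm1\}$ such that:*

*(a) It is $(D/700)$-separated in $\ell_1$.*

*(b) For every cell system, every $\varepsilon\in(0,1]$ and every $k\ge1$,*
$$\Pr\big[\text{the system is }(\varepsilon,k)\text{-good at }(x,y)\text{ in }\ell_\infty\big]\le \tfrac12+2k\,e^{-\alpha\varepsilon D/2}.$$

The term $1/2$ is necessary, since a constant classifier achieves it. Because the separation is in $\ell_1$ and the perturbations are in $\ell_\infty$, the theorem transfers to every $\ell_p$.

**Corollary 1.** *Let $p\in[1,\infty]$, $\Delta=D^{1/p}/700$ and $c_0=\alpha/1400$. The distribution of Theorem 1 is $\Delta$-separated in $\ell_p$. For every ReLU network, $0<\varepsilon\le\Delta$ and $\eta>0$:*

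*(a) If the network is $(\varepsilon,k)$-certified in $\ell_p$ with probability at least $\frac12+\eta$, then*
$$k\ge\frac\eta2\exp\!\Big(\frac{c_0D\varepsilon}{\Delta}\Big).$$

*(b) Let $p=2$. If, with probability at least $\frac12+\eta$, the prediction is correct and the simplex certificate exceeds $\varepsilon$, then $\varepsilon\le\Delta\log(2/\eta)/(c_0D)$. The same holds for the decision boundary certificate.*

A ball on which $j$ neurons change state meets at most $2^j$ regions. Part (a) therefore also limits training for ReLU stability: it requires $j\ge c_0D\varepsilon/\Delta-\log(2/\eta)$.

Theorem 1 also covers a verifier that ignores lower-dimensional regions, restricts perturbations to $[0,1]^D$, or merges regions in advance into larger disjoint convex sets.

### 4.2 An Explicit Task

The distribution of Theorem 1 has exponentially many random labels. For networks that make no errors, two concentric shells suffice.

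**Theorem 2.** *For every sufficiently large $D$ there is a binary distribution on $[0,1]^D$, $(D/700)$-separated in $\ell_1$, such that for all $0<\varepsilon\le1/250$:*

*(a) A fixed two-layer network with $2D$ hidden neurons is correct on $B_\infty(x,\varepsilon)$ for every $x$ in the support. For each $\delta\in(0,1)$, it is $(\varepsilon,3^{12\varepsilon D/\delta})$-certified in $\ell_\infty$ with probability at least $1-\delta$.*

*(b) For every ReLU network with accuracy one, and a random $x$ of class $+1$,*
$$\Pr\big[B_\infty(x,\varepsilon)\text{ meets at most }k\text{ activation regions}\big]\le2k\,e^{-\alpha\varepsilon D/2}.$$

The robustness in (a) follows from a Lipschitz bound. So this task is easy to certify, but no increase in depth or width makes it easy to certify by enumerating regions.

### 4.3 The Upper Bound

No distribution is much harder than that of Theorem 1.

**Theorem 3.** *For each $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $p\in\{2,\infty\}$, and consider any $\Delta$-separated distribution in $\ell_p$ on $\mathbb R^D$, with any finite number of classes. Let $0<\varepsilon\le\Delta/10$ and $m=\lceil D\varepsilon/\Delta\rceil$. Then:*

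*(a) Some cell system is $(\varepsilon,e^{Cm})$-good with probability at least $1-\delta$.*

*(b) Some ReLU network is $(\varepsilon,(2m)^{Cm})$-certified with probability at least $1-\delta$. If $\varepsilon\le\Delta/(CD)$, one region suffices.*

Part (b) does not follow from part (a), because a network that implements a partition creates additional regions where cells meet. The proof counts these junctions in every codimension.

Let $r(k)$ be the supremum of the radii $\varepsilon$ such that every $\Delta$-separated distribution on $\mathbb R^D$ has a network that is $(\varepsilon,k)$-certified with probability at least $1-\delta$.

**Corollary 2.** *Fix $\delta\in(0,1/2)$ and $p\in\{2,\infty\}$. There are $c,C>0$ such that, for large $D$ and $16\le k\le e^D$,*
$$c\,\frac{\Delta\log k}{D\log\log k}\ \le\ r(k)\ \le\ C\,\frac{\Delta\log k}{D}.$$

## 5 Conclusion and Future Work

We determined the worst-case radius that $k$ activation regions can certify, optimized over all ReLU networks, up to a factor $O(\log\log k)$. Going beyond $\Delta\log k/D$ requires a method that does not enumerate disjoint convex cells. Convex relaxations and Lipschitz pruning are such methods, and our bounds do not restrict them.

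Two questions remain open. The first is whether the factor $\log\log k$ is necessary for networks. By Theorem 3(a), a proof would need more than convexity and disjointness. The second is whether Theorem 1, which allows a constant error rate, holds for a task with a robust network of polynomial size.

## Appendix A: Proofs

We use four standard facts.

- **Log-concavity** (Prékopa, 1973). Convolutions of log-concave functions are log-concave. A measure $\mu$ with a log-concave density satisfies $\mu((1-\lambda)A+\lambda B)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda$ for compact $A,B$ and $\lambda\in(0,1)$.
- **Gaussian concentration** (Boucheron et al., 2013). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **Sauer's lemma** (Shalev-Shwartz and Ben-David, 2014). Halfspaces cut out at most $(n+1)^{D+1}$ subsets of $n$ points in $\mathbb R^D$.
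- **Massart's lemma** (same source). If $V\subset\mathbb R^n$ is a finite set of vectors of norm at most $R$, and $y$ is a uniform sign vector, then $\mathbb E\max_{v\in V}\langle y,v\rangle\le R\sqrt{2\log|V|}$.

### A.1 Proof of Theorem 1

We work in $Q=[-7,7]^D$ and rescale to the unit cube at the end. The balls therefore have radius $14\varepsilon$.

Let $\gamma$ be the standard Gaussian measure. For $\sigma\in\{\pm1\}^D$, let $\gamma_\sigma$ be the centered product Gaussian whose $i$th variance is $3/2$ if $\sigma_i=1$ and $1$ otherwise. Let $\mu_\sigma$ be $\gamma_\sigma$ conditioned on $Q$. It has a log-concave density, and
$$\gamma_\sigma(Q)\ge(1-2e^{-49/3})^D\ge e^{-\alpha D}.\tag{1}$$

**Lemma 1.** *For every convex $P$ and every $\sigma$, we have $\gamma_\sigma(P)\le\gamma(P)^{1/2}$.*

*Proof.* We may assume $\gamma(P)>0$. The function $F(w)=\gamma(P-w)$ is positive, smooth and log-concave. With $X\sim\gamma$, put $v=\nabla\log F(0)=\mathbb E[X\mid X\in P]$. By Jensen's inequality,
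$$e^{\|v\|_2^2}\le\mathbb E\big[e^{\langle v,X\rangle}\mid X\in P\big]\le e^{\|v\|_2^2/2}/\gamma(P).$$
Hence $\|v\|_2^2\le2\log(1/\gamma(P))$.

The measure $\gamma_\sigma$ is the law of $X+W$, where $W$ is an independent centered Gaussian with covariance at most $\frac12 I$. Log-concavity gives $F(w)\le F(0)e^{\langle v,w\rangle}$. Therefore
$$\gamma_\sigma(P)=\mathbb EF(W)\le\gamma(P)\,e^{\|v\|_2^2/4}\le\gamma(P)^{1/2}.\qquad\square$$

Call a convex set $P\subseteq Q$ *light* if $\gamma(P)<e^{-4\alpha D}$, and *heavy* otherwise.

**Lemma 2.** *Let $P_1,P_2,\dots$ be finitely many disjoint light sets. Let $G$ be the set of $x\in\bigcup_jP_j$ for which $B_\infty(x,14\varepsilon)$ meets at most $k$ of them. Then $\mu_\sigma(G)\le ke^{-\alpha\varepsilon D/2}$ for every $\sigma$.*

*Proof.* By Lemma 1 and (1), $\mu_\sigma(P_j)\le e^{-\alpha D}$. The set $G$ is a Boolean combination of convex sets, so it is Lebesgue measurable. Take compact sets $A_j\subseteq G\cap P_j$, and put
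$$\lambda=\varepsilon/2,\qquad A_j^+=(1-\lambda)A_j+\lambda Q.$$

Every point of $A_j^+$ is within $\ell_\infty$ distance $7\varepsilon$ of $A_j$. If a point lies in $A_j^+$ for all $j\in J$, there are therefore points $x_j\in A_j$, $j\in J$, pairwise within $14\varepsilon$. Any one of them belongs to $G$, so $|J|\le k$. By log-concavity,
$$k\ge\sum_j\mu_\sigma(A_j^+)\ge\sum_j\mu_\sigma(A_j)^{1-\lambda}\ge e^{\lambda\alpha D}\sum_j\mu_\sigma(A_j).$$
Taking the supremum over the compact sets proves the lemma. $\square$

**The components.** Choose $\Sigma\subset\{\pm1\}^D$ of size $n=\lceil e^{12\alpha D}\rceil$ with $\langle\sigma,\tau\rangle\le D/4$ for distinct members. Random vectors work, because each pair fails with probability at most $e^{-D/32}$.

Under $\gamma_\sigma$ we have $\mathbb E|x_i|=a_0+b_0\sigma_i$, where
$$a_0=\frac{\sqrt{3/2}+1}{\sqrt{2\pi}},\qquad b_0=\frac{\sqrt{3/2}-1}{\sqrt{2\pi}}>0.089.$$
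Define
$$\psi_\tau(x)=\frac1{b_0D}\sum_i\tau_i(|x_i|-a_0),$$
$$A_\sigma=\{x\in Q:\ \psi_\sigma(x)\ge\tfrac34,\ \ \psi_\tau(x)\le\tfrac12\text{ for all }\tau\in\Sigma\setminus\{\sigma\}\}.$$

Under $\gamma_\sigma$, the mean of $\psi_\tau$ is $\langle\sigma,\tau\rangle/D$. As a function of a standard Gaussian vector, $\psi_\tau$ has Lipschitz constant at most $\sqrt{3/2}/(b_0\sqrt D)$. A one-sided deviation of $1/4$ thus has probability at most $e^{-b_0^2D/48}\le e^{-16\alpha D}$. With (1), this gives
$$\gamma_\sigma(Q\setminus A_\sigma)\le ne^{-16\alpha D},\qquad \mu_\sigma(Q\setminus A_\sigma)\le2e^{-3\alpha D}.\tag{2}$$

Each $\psi_\sigma$ is $1/(b_0D)$-Lipschitz in $\ell_1$. Hence the compact sets $A_\sigma$ are at pairwise $\ell_1$ distance at least $b_0D/4$. After rescaling, this distance is $b_0D/56>D/700$.

**The labels.** Let $L=\lfloor e^{4\alpha D}\rfloor$. Let $\mathcal U$ consist of all unions of at most $L$ sets, each an intersection of at most $L$ closed halfspaces. By Sauer's lemma, $\mathcal U$ cuts out at most $(n+1)^{(D+1)L^2}$ subsets of $n$ points.

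Take uniform signs $y_\sigma$ and points $X_\sigma\sim\mu_\sigma$, all independent. Jensen's inequality and Massart's lemma give
$$\begin{aligned}
\mathbb E\sup_{U\in\mathcal U}\frac1n\sum_\sigma y_\sigma\big(\mu_\sigma(U)-\tfrac12\big)
&\le\mathbb E\sup_{U\in\mathcal U}\frac1n\sum_\sigma y_\sigma\big(1_U(X_\sigma)-\tfrac12\big)\\
&\le\sqrt{\frac{(D+1)L^2\log(n+1)}{2n}}\le De^{-2\alpha D}.
\end{aligned}$$
Fix labels for which the first supremum is at most $De^{-2\alpha D}$.

The distribution of the theorem draws $\sigma$ uniformly from $\Sigma$, draws $x$ from $\mu_\sigma$ conditioned on $A_\sigma$, and outputs $(x,y_\sigma)$. It satisfies (a). By (2), dropping the conditioning on $A_\sigma$ changes any probability by at most $2e^{-3\alpha D}$. We analyze the unconditioned mixture and add this error at the end.

**Proof of (b).** Take any cell system and intersect its cells with $Q$. This preserves goodness at points of $Q$. The cells are disjoint, so at most $L$ are heavy.

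For a heavy cell $P$ labeled $+1$ and a heavy cell $P'$ labeled $-1$, choose a closed halfspace $H_{P,P'}\supseteq P$ whose interior misses $P'$. The set
$$U=\bigcup_P\bigcap_{P'}H_{P,P'}$$
belongs to $\mathcal U$. It contains the heavy positive cells and meets the heavy negative cells in a null set. So the probability that $x$ lies in a heavy cell with the correct label is at most
$$\frac1n\sum_\sigma\Big[\tfrac12+y_\sigma\big(\mu_\sigma(U)-\tfrac12\big)\Big]\le\tfrac12+De^{-2\alpha D}.$$

By Lemma 2, the probability that $x$ lies in a light cell and its ball meets at most $k$ cells is at most $ke^{-\alpha\varepsilon D/2}$. Finally, for large $D$,
$$De^{-2\alpha D}+2e^{-3\alpha D}\le e^{-\alpha D/2}\le ke^{-\alpha\varepsilon D/2}.$$
Adding the terms proves (b). $\square$

### A.2 Proof of Corollary 1

Separation follows from $\|v\|_p\ge D^{1/p-1}\|v\|_1$. The ball $B_p(x,\varepsilon)$ contains $B_\infty(x,\varepsilon/(700\Delta))$. So Theorem 1 gives the inequality in (a) for every cell system, and hence for every network. The claim about the simplex certificate is the case $k=1$.

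For the decision boundary certificate, take as cells the open chambers of the arrangement of all hyperplanes $\{g_\theta=0\}$ with $\nabla g_\theta\ne0$. On a chamber, each $g_\theta$ vanishes either everywhere or nowhere. The difference of the two logits is continuous and equals some $g_\theta$ at each point. Its zero set is therefore both open and closed in the chamber, so its sign is constant there.

Label each chamber by this sign, and discard those where the sign is zero. If the prediction at $x$ is correct and the certificate exceeds $\varepsilon$, this system is $(\varepsilon,1)$-good at $x$. $\square$

### A.3 Proof of Theorem 2

Use the construction of A.1 with $\Sigma=\{\mathbf 1,-\mathbf 1\}$ and labels $+1$ and $-1$, respectively. Write $\psi=\psi_{\mathbf 1}$. The classes are supported on $A_\pm=\{x\in Q:\pm\psi(x)\ge3/4\}$, and $\gamma_{-\mathbf 1}=\gamma$. The separation bound is unchanged, and (2) holds with $n=2$.

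(a) Take the logits $\pm\psi$, computed from $|x_i|=\mathrm{ReLU}(x_i)+\mathrm{ReLU}(-x_i)$. On $B_\infty(x,14\varepsilon)$, the value of $\psi$ differs from $\psi(x)$ by at most $14\varepsilon/b_0<3/4$. So the prediction is correct on the whole ball.

The ball meets at most $3^J$ regions, where $J=\#\{i:|x_i|\le14\varepsilon\}$. Each coordinate of $\mu_\sigma$ has density at most $0.4$. By (2), $\mathbb EJ\le12\varepsilon D$ for large $D$. Markov's inequality completes the proof.

(b) Consider the disjoint convex sets $S(\theta)\cap Q\cap\{f_{+1}>f_{-1}\}$. They contain almost every point of class $+1$, and each meets $A_-$ in a null set. By (2), each has $\gamma$-measure at most $2e^{-16\alpha D}$, so each is light. Apply Lemma 2 with $\sigma=\mathbf 1$. Conditioning on $A_+$ at most doubles the probability. $\square$

### A.4 Proof of Theorem 3

We give a random construction that succeeds at each fixed $(x,y)$ in the support with probability at least $1-\delta$. By Fubini's theorem, some outcome then succeeds on a $1-\delta$ fraction of the distribution. Constants $C$ depend only on $\delta$ and may change from line to line.

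We allow a neuron to read any earlier neuron. To obtain a layered network, carry values forward through neurons with a large bias. These are always active on the bounded set of relevant inputs, so they add no patterns there.

**Step 1: the output layers.** We will divide the coordinates into blocks and cover the relevant part of each block by finitely many closed convex *pieces*. Every product of pieces, one per block, will have $\ell_p$ diameter at most $\Delta/2$.

A product gets label $j$ if it comes within $2\varepsilon$ of the support of class $j$. No product gets two labels, because $4\varepsilon+\Delta/2<\Delta$. The pieces will have disjoint half-open versions, whose labeled products form the cell system for part (a).

Each piece $w$ will have a feature $o_w\in[0,1]$, computed by ReLU neurons, such that for every $x'\in B_p(x,\varepsilon)$:

- **(F1)** Each block has a piece with $o_w(x')=0$.
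- **(F2)** Any product whose pieces all have $o_w(x')<1$ meets $B_p(x,2\varepsilon)$.

Define
$$f_j=\sum_{(w_1,w_2,\dots)\text{ labeled }j}\big(1-\max_io_{w_i}\big).$$
On $B_p(x,\varepsilon)$ we then have $f_y\ge1$, and all other logits vanish.

Compute each maximum one term at a time, using $\max(a,a')=a+\mathrm{ReLU}(a'-a)$. The states of these neurons depend only on the weak ordering of the features. Consider a set of inputs on which all but $n$ features are identically $0$ or identically $1$. On that set, these neurons have at most
$$(n+2)^{n+2}\tag{3}$$
patterns, and only one if $n=0$.

**Step 2: the case $p=\infty$.** Each coordinate is a block. Its pieces are the intervals of a grid with spacing $\Delta/2$ and a uniformly random shift. Put $o_w=\min\{1,\operatorname{dist}(x_i,w)/\varepsilon\}$. This is a combination of four ReLUs whose kinks lie within $\varepsilon$ of grid points. Properties (F1) and (F2) hold.

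Let $J$ be the number of coordinates of $x$ within $2\varepsilon$ of a grid point. Then $\mathbb EJ\le8D\varepsilon/\Delta$. With probability at least $1-\delta$ we have $J\le8D\varepsilon/(\delta\Delta)\le 8m/\delta$.

Each of these $J$ coordinates is near only one grid point. On the ball, it contributes at most two intervals, two nonconstant features and seven patterns. In the other coordinates, the states are constant and each feature is identically $0$ or $1$.

The ball thus meets at most $2^J$ cells and, by (3), at most $7^J(2J+2)^{2J+2}$ regions. If $\varepsilon<\delta\Delta/(8D)$, then $J=0$ and there is one region. This proves the theorem for $p=\infty$.

**Step 3: a random tree for $p=2$.** Append zero coordinates so that there are $m$ blocks of dimension $b=\lceil D/m\rceil\le2D/m$. Put
$$t=2\varepsilon,\qquad r=\frac{\Delta}{4\sqrt m},\qquad\kappa=\frac{\sqrt{15}}4,\qquad R_\ell=r\kappa^{\ell-H}\quad(0\le\ell\le H).$$
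The blocks are treated independently, and we describe one of them. All norms and balls are now Euclidean.

Shift the block by a uniform vector $\xi\in B(0,bt)$. Write $\bar x$ for the block of $x$, and $z=\bar x+\xi$. Choose $H$ so large that $R_0\ge8000m\Delta/\delta$, and that $B(0,R_0)$ contains $B(z,t)$ for every shift and every $x$ in the support.

Fix a $\frac12$-net $u_1,\dots,u_N$ of the unit sphere with $N\le5^b$. Then $\max_i\langle u_i,v\rangle\ge\frac78\|v\|$ for all $v$.

The tree has levels $0,\dots,H$. Each node $w$ has a center $c_w$ and a polyhedron $P_w$. The root has center $0$ and polyhedron $\mathbb R^b$. A node $w$ at level $\ell<H$ has ordered children $w_1,\dots,w_{N+1}$, defined by
$$h_{w_i}(v)=\langle u_i,v-c_w\rangle-\tau_{w_i},\qquad c_{w_i}=c_w+\tfrac14R_\ell u_i\qquad(i\le N),$$
$$h_{w_{N+1}}\equiv1,\qquad c_{w_{N+1}}=c_w,$$
$$P_{w_i}=P_w\cap\{h_{w_i}\ge0\}\cap\bigcap_{j<i}\{h_{w_j}\le0\}.$$

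The thresholds $\tau_{w_i}$ are independent, with density
$$\rho(\tau)=\frac{\beta_\ell}N e^{\beta_\ell(\tau-R_\ell/4)}\ \text{ on }\ [R_\ell/4,R_\ell/2],\qquad\beta_\ell=\frac{4\log(N+1)}{R_\ell}\le\frac{8b}{R_\ell}.$$
If $F$ is the corresponding distribution function, then
$$\rho\le\beta_\ell\,(F+1/N)\ \text{ everywhere},\qquad\sum_{\ell'<\ell}\beta_{\ell'}\le\frac{250\,b}{R_\ell}.\tag{4}$$

By induction, $P_w\cap B(0,R_0)\subseteq B(c_w,R_\ell)$ at level $\ell$. Indeed, for $v\in P_{w_i}\cap B(0,R_0)$ with $i\le N$,
$$\|v-c_{w_i}\|^2\le R_\ell^2-R_\ell^2/8+R_\ell^2/16=\kappa^2R_\ell^2.$$
For the last child, $\frac78\|v-c_w\|\le R_\ell/2$, which also suffices.

The pieces are the sets $P_w\cap B(0,R_0)$ for leaves $w$, shifted back by $\xi$. Their products have diameter at most $2r\sqrt m=\Delta/2$. Replacing $h_{w_i}\ge0$ by $h_{w_i}>0$ gives the disjoint versions.

**Step 4: the top of the tree does not cut the ball.** Fix a node $w$ at level $\ell$, and let $g_i=\langle u_i,z-c_w\rangle$. Consider the first $i$ with $\tau_{w_i}\le g_i+t$. If there is none, or if $\tau_{w_i}<g_i-t$, then at most one child polyhedron meets $B(z,t)$. By (4), the remaining event has probability at most
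$$\sum_{i\le N}2t\beta_\ell\Big(F(g_i+t)+\frac1N\Big)\prod_{j<i}\big(1-F(g_j+t)\big)\le4t\beta_\ell.$$

Expose the levels one at a time, and sum over the $m$ blocks. The probability that, in some block, two polyhedra of level $\ell$ meet $B(z,t)$ is at most
$$1000\,tmb/R_\ell\le4000\,\varepsilon D/R_\ell.\tag{5}$$
Let $\ell^*$ be the deepest level with $R_{\ell^*}\ge8000m\Delta/\delta$. At this level (5) is at most $\delta/2$, and $H-\ell^*\le C\log(2m)$.

**Step 5: counting junctions.** For $v\in\mathbb R^b$, let
$$T(v)=\{w:v\in P_w\},\qquad I(v)=\{w\in T(v):w\text{ is not the root and }h_w(v)=0\}.$$
If an internal node belongs to $T(v)$, its children in $T(v)$ are the first one with $h>0$ and all earlier ones with $h=0$. Hence $T(v)$ has at most $|I(v)|+1$ nodes on each level.

Call $v$ *critical* if it is the orthogonal projection of $z$ onto the flat $\{h_w=0\text{ for all }w\in I(v)\}$. We claim that
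$$\text{for every }v_0\text{ there is a critical }v\text{ with }T(v)\supseteq T(v_0)\text{ and }\|v-z\|\le\|v_0-z\|.\tag{6}$$
Take the point $v$ of $\bigcap_{w\in T(v_0)}P_w$ closest to $z$. Then $z-v$ lies in the span of the normals of the constraints that are tight at $v$. Such a constraint belongs to a node of $T(v_0)$ or to an earlier sibling of one. In both cases that node lies in $I(v)$. So $v$ is critical, which proves (6).

**Lemma 3.** *With $s=r/(2000\,e\,b)$,*
$$\mathbb E\sum_{v\text{ critical},\ \|v-z\|\le t}\exp\!\big(|I(v)|-\pi\|v-z\|^2/s^2\big)\le2e.$$

*Proof.* For a node with a threshold, write $h_w=g_w-\tau_w$. The affine function $g_w$ is deterministic and has a unit normal. Let $\rho_w$ be the density of $\tau_w$. For a set $I$ of such nodes, define
$$W_I(v)=\prod_{w\in I}\rho_w(g_w(v))\cdot\Pr\big[I\subseteq T(v)\ \big|\ \tau_w=g_w(v)\text{ for all }w\in I\big].$$

A critical point is determined by its set $I=I(v)$. If the normals of $I$ are linearly dependent, the flat of $I$ is almost surely empty.

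Otherwise, let $V$ be their span, and write the projection of $z$ as $z+\omega$ with $\omega\in V$. The map $\omega\mapsto(g_w(z+\omega))_{w\in I}$ is a bijection onto the possible threshold vectors in $\mathbb R^I$. Its Jacobian is at most $1$ by Hadamard's inequality. So the expected contribution of $I$ is at most
$$e^{|I|}\int_{V\cap B(0,t)}e^{-\pi\|\omega\|^2/s^2}\ \mathbb E_\xi W_I(\bar x+\xi+\omega)\,d\omega.$$

Let $\xi'$ be uniform in $B(0,(b+1)t)$. For $\|\omega\|\le t$, the density of $\xi+\omega$ is at most $(1+1/b)^b\le e$ times that of $\xi'$. The Gaussian weight integrates over $V$ to $s^{|I|}$. With $q=es$, the contribution of $I$ is thus at most $e\,q^{|I|}\,\mathbb EW_I(\bar x+\xi')$. It remains to prove that, for every fixed $v$,
$$\sum_Iq^{|I|}W_I(v)\le2.\tag{7}$$

Give each node with a threshold three possible states:

- $h_w(v)>0$, with weight $F_w=\Pr[\tau_w<g_w(v)]$;
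- $h_w(v)<0$, with weight $1-F_w$;
- $h_w(v)=0$, with weight $q\rho_w(g_w(v))$.

The sum in (7) is the total weight of the assignments in which every node in the third state belongs to $T(v)$.

Let $Z_w$ be the corresponding sum over the descendants of $w$, given that $w\in T(v)$. For a leaf, $Z_w=1$. For an internal node, let $X_i$ be the sum over the children $w_i,\dots,w_{N+1}$ and their descendants, given that no earlier child is positive. Then $Z_w=X_1$, $X_{N+1}=Z_{w_{N+1}}$, and
$$X_i=F_{w_i}Z_{w_i}+(1-F_{w_i})X_{i+1}+q\rho_{w_i}(g_{w_i}(v))\,Z_{w_i}X_{i+1}.$$

Put $\zeta_\ell=1+8q\sum_{\ell\le\ell'<H}\beta_{\ell'}$. By (4) and the choice of $s$, we have $\zeta_\ell\le2$. We show from the leaves upward that $Z_w\le\zeta_\ell$ at level $\ell$.

Suppose that all children satisfy $Z_{w_i}\le\zeta_{\ell+1}$. Whenever $X_{i+1}\le2$, the last term of the recursion is at most $4q\beta_\ell(F_{w_i}+1/N)$. Downward induction on $i$ therefore gives
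$$X_i\le\zeta_{\ell+1}+4q\beta_\ell\Big(1+\frac{N+1-i}N\Big)\le\zeta_\ell.$$
At the root this is (7). $\square$

Now let $\mathbf z=(z_1,\dots,z_m)$ be the whole shifted input. A *junction* is a tuple $\mathbf v=(v_1,\dots,v_m)$ of critical points, one per block, with $\|\mathbf v-\mathbf z\|\le t$. Put $J(\mathbf v)=\sum_i|I(v_i)|$.

Our parameters give
$$t/s\le C\varepsilon D/(\Delta\sqrt m)\le C\sqrt m.$$
By Lemma 3, independence of the blocks and Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{\text{junctions }\mathbf v}e^{J(\mathbf v)}\le\frac2\delta(2e)^me^{\pi t^2/s^2}\le e^{Cm}.\tag{8}$$
In particular, there are at most $e^{Cm}$ junctions, and each has $J(\mathbf v)\le Cm$.

By (6), every product of pieces that meets $B_2(x,\varepsilon)$ consists of leaves from $T(v_1),\dots,T(v_m)$ for some junction. A junction accounts for at most $\prod_i(|I(v_i)|+1)\le e^{J(\mathbf v)}$ products. So (8) proves part (a).

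**Step 6: the neurons.** Fix the thresholds. There is an $\eta\in(0,1]$ with the following property, for every set $\mathcal W$ of nodes in a block. If $v\in B(0,R_0)$ satisfies the defining inequalities of all $P_w$, $w\in\mathcal W$, up to error $\eta$, then $v$ is within $\varepsilon/\sqrt m$ of $\bigcap_{w\in\mathcal W}P_w$. Otherwise, since there are finitely many $\mathcal W$, a sequence of counterexamples with $\eta\to0$ would have a subsequence converging to a point of that intersection.

Let $B\ge1$ bound all $|h_w|$ on $B(0,R_0)$, and put $M=2B/\eta$. Set $o_{\rm root}=0$. For the children of $w$, define
$$a_{w_i}=\mathrm{ReLU}\Big(h_{w_i}-M^i\big(o_w+\textstyle\sum_{j<i}a_{w_j}\big)\Big),$$
$$o_{w_i}=\mathrm{ReLU}\big(1-2(N+1)M^{N+1}a_{w_i}\big).$$
Call a non-root node *awake* if its neuron $a$ has a nonnegative pre-activation. A node that is not awake has $a=0$ and $o=1$, and the states of both neurons are determined.

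The definition of $a_{w_j}$ implies
$$M^j\Big(o_w+\sum_{j'\le j}a_{w_{j'}}\Big)\ge h_{w_j}.\tag{9}$$
If $o_w=0$, then (9) with $j=N+1$ gives a child with $a\ge1/((N+1)M^{N+1})$. The neuron $o$ of this child has pre-activation at most $-1$. So every level below the root contains a node with $a>0$ and a negative pre-activation of $o$. This proves (F1).

Next, $w_i$ is not awake in any of the following cases:

- $h_{w_i}<0$.
- Its parent is a non-root node that is not awake. The pre-activation is then at most $B-M<0$.
- An earlier sibling has $h_{w_j}>\eta$. By (9), the pre-activation is then at most $B-M\eta<0$.

Hence the shifted input satisfies the inequalities of every awake node up to error $\eta$. By the choice of $\eta$, for each $x'\in B_2(x,\varepsilon)$ there is a point within distance $\varepsilon+\sqrt m\cdot\varepsilon/\sqrt m=t$ of $\mathbf z$ whose blocks lie in the polyhedra of all nodes awake at $x'$. This proves (F2). By (6), it also gives a junction $\mathbf v$ such that all awake nodes of block $i$ lie in $T(v_i)$. Assign $x'$ to such a junction.

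**Step 7: counting patterns.** With probability at least $1-\delta$, inequality (8) holds and, in each block $i$, only one polyhedron on each level $\ell\le\ell^*$ meets $B(z_i,t)$. Only that node can be awake on its level. By Step 6, it has $a>0$ and a negative pre-activation of $o$. So all neurons on these levels have constant states on $B_2(x,\varepsilon)$.

Consider the inputs assigned to one junction, with $J=J(\mathbf v)\le Cm$. On each remaining level, at most $J+m$ nodes can be awake across all blocks, and each has two neurons. All leaf features other than at most $J+m$ are identically $1$. By (3), these inputs have at most
$$4^{(H-\ell^*)(J+m)}\,(J+m+2)^{J+m+2}\le(2m)^{Cm}$$
patterns. Summing over the at most $e^{Cm}$ junctions proves the first claim of (b).

Finally, if $\varepsilon\le\delta\Delta/(16000D)$, then $m=1$ and (5) is at most $\delta$ at level $H$. The argument for the top levels then applies to the entire tree, and the ball meets one region. $\square$

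### A.5 Proof of Corollary 2

Two equally likely points of different classes at distance $\Delta$ show that $r(k)\le\Delta/2$. The upper bound then follows from Corollary 1(a) with $\eta=\frac12-\delta$, after rescaling the distribution.

For the lower bound, put $m=\lfloor c'\log k/\log\log k\rfloor$. Choose $c'>0$, depending only on $\delta$, so small that $m\le D/10$ and that $(2m)^{Cm}\le k$ whenever $m\ge1$. If $m\ge1$, apply Theorem 3(b) with $\varepsilon=m\Delta/D$. If $m=0$, then $\log k/\log\log k<1/c'$, and the one-region statement of Theorem 3(b) suffices. $\square$
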